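\documentclass[11pt]{article}

\usepackage{a4wide,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\TR}{{\sf TR$q$DA}}
\newcommand{\DT}{\Delta T}
\newcommand{\bDT}{\overline{\Delta T}}
\newcommand{\barf}{\overline{f}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\ii}[1]{\{1,\ldots,#1\}}

\title{A Short Proof of the Strong Evaluation Complexity Bound\\
for Trust Regions with Dynamic Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Cartis, Gould and Toint: their
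trust-region algorithm with dynamic accuracy finds a strong approximate
minimizer of order $q$ in $\mathcal{O}\big(\max_j\epsilon_j^{-(q+1)}\big)$
inexact evaluations of the objective function and its derivatives. The proof
uses two brief lemmas and treats both accuracy-control loops by one counting
argument. The algorithm and its assumptions are not restricted. The constants
are explicit, and depend neither on the starting point nor on the cap placed
on the optimality radius.
\end{abstract}

\section{Dynamic Accuracy and its Cost}

When function values and derivatives come from a simulation or an inner
iteration, their price grows with their accuracy. An algorithm with
\emph{dynamic accuracy} prescribes an error tolerance before each evaluation,
and tightens it only when the information obtained is too coarse to be useful.
Building on work of Bellavia, Gurioli, Morini and Toint for regularization
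methods \cite{BGMT19}, Cartis, Gould and Toint proposed a trust-region
algorithm of this kind, called \TR. They showed that its evaluation complexity
has the same order as that of its exact counterpart
\cite[Theorem~3.8]{CGT20}; see also \cite[Theorem~13.3.4]{CGT22}.\footnote{The
pointer to the book is taken from \cite{GST24}. All comparisons in this note
are with the arXiv versions of \cite{CGT20,BGMT23,BGMT22}, whose numbering we
use.}

The proof in \cite{CGT20} goes through nine lemmas, the longest of which
analyse the loops that adjust the tolerances. The extension to intrinsic noise
in \cite{BGMT23} relies on these lemmas. The stochastic variant in
\cite{BGMT22} has no such loops, because adequate accuracy is there assumed to
hold with sufficient probability.

We show that the loops need very little analysis. One number
$\mu$, proportional to $\min_j\epsilon_j^{q+1}$, controls both progress and
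accuracy: \emph{a successful iteration decreases the objective by at least a
fixed multiple of $\mu$, and a tolerance is tightened only while the error
bound exceeds a fixed multiple of $\mu$}. The iterations are then counted in
the classical way \cite{CGT00,GST08}. No result of the papers cited is assumed.
The ideas taken from them are identified in Section~\ref{discussion}.

\section{Taylor decrements and their errors}

We wish to minimize a $q$ times continuously differentiable function
$f:\mathbb{R}^n\to\mathbb{R}$. The symbol $\|\cdot\|$ stands for the Euclidean
norm and the tensor norms it induces. For $j\in\ii{q}$, the Taylor decrement
and the associated optimality measure are
\[
\DT_{f,j}(x,s)\eqdef-\sum_{i=1}^j\frac{1}{i!}\nabla_x^if(x)[s]^i
\quad\mbox{and}\quad
\phi_{f,j}^\delta(x)\eqdef\max_{\|d\|\le\delta}\DT_{f,j}(x,d).
\]
Given $\epsilon\in(0,1]^q$, we write $\emin=\min_j\epsilon_j$. A point $x$ is
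a strong approximate minimizer of order $q$ \cite{CGT20a}, with optimality
radius $\delta\in(0,1]$, if
\begin{equation}\label{goal}
\phi_{f,j}^\delta(x)\le\epsilon_j\frac{\delta^j}{j!}
\quad\mbox{for all } j\in\ii{q}.
\end{equation}

\subsection{The error bound}

The algorithm maintains tolerances $\zeta_1,\ldots,\zeta_q$ and works with
tensors satisfying
$\|\overline{\nabla_x^if}(x)-\nabla_x^if(x)\|\le\zeta_i$. Such a tensor is
evaluated when first needed at an iterate, and is re-evaluated there only if
$\zeta_i$ has since been reduced. We denote by $\bDT_{f,j}(x,s)$ the decrement
formed with the current tensors. By the triangle inequality,
\begin{equation}\label{err}
|\bDT_{f,j}(x,s)-\DT_{f,j}(x,s)|\le E_j(r)\eqdef\sum_{i=1}^j\zeta_i\frac{r^i}{i!}
\quad\mbox{whenever } \|s\|\le r.
\end{equation}
To \emph{tighten at order $j$} is to multiply $\zeta_1,\ldots,\zeta_j$ by a
constant $\gamma_\zeta\in(0,1)$. The tolerances change in no other way. Hence,
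for fixed $r$, the bound $E_j(r)$ never increases during a run, and each
tightening at order $j$ multiplies it by $\gamma_\zeta$.

\subsection{The accuracy tests}

In \cite{CGT20}, accuracy is assessed by a routine named {\sf VERIFY}, which
receives a radius $r$, an inexact decrement $m\ge0$ and a number $\xi>0$. It
answers {\tt relative} if $m>0$ and $E_j(r)\le\omega m$, where $\omega$ is a
fixed constant. Failing that, it answers {\tt absolute} if
$E_j(r)\le\omega\xi r^j/j!$, and {\tt insufficient} if not.

The routine is called in two places. In the termination test, where
$\xi=\frac12\varsigma\epsilon_j$ for a constant $\varsigma$, the first two
answers are both accepted. This amounts to the single condition
\[
E_j(r)\le\omega\max\big[m,\,\xi r^j/j!\big].
\]
In the step computation only {\tt relative} is accepted, so that $\xi$ has no
effect. We may therefore write the two tests directly into the algorithm.

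\section{The \TR\ algorithm and its analysis}

Algorithm~3.1 gathers Algorithms~2.1, 2.2, 3.1 and 3.2 of \cite{CGT20}. The
extra parameter $\sigma$ covers two versions of the test \eqref{noterm} at
once. The version printed in \cite[(3.1)]{CGT20} has $\sigma=1$. The version
announced in \cite[(2.5)]{CGT20} and used in \cite[(3.13)]{BGMT23} has
$\sigma=\varsigma$. We return to this point in Section~\ref{discussion}.

\begin{figure}[htbp]
\inbox{\medskip
{\bf Algorithm 3.1: Trust region with dynamic accuracy (\TR)}
\begin{description}
\item[Step 0: Initialisation.]
The data are $x_0$, $\epsilon\in(0,1]^q$, $\vartheta\in[\emin,1]$, initial
tolerances $\zeta_i\in[0,\kappa_\zeta]$, and constants $\kappa_\zeta>0$,
$\gamma_\zeta\in(0,1)$,
\[
0<\Delta_0\le\Delta_{\max},\qquad 0<\eta_1\le\eta_2<1,\qquad
0<\gamma_1<\gamma_2<1<\gamma_3,
\]
\[
0<\varsigma\le\sigma\le1,\qquad
0<\omega<\min\big[\tfrac12\eta_1,\tfrac14(1-\eta_2)\big].
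\]
Set $k=0$.

\item[Step 1: Termination test.]
Let $\delta_k=\min[\Delta_k,\vartheta]$. For $j=1,\ldots,q$, let
$\tau_{k,j}=\frac12\varsigma\epsilon_j\delta_k^j/j!$ and do the following.

(a) Find $d_{k,j}$ with $\|d_{k,j}\|\le\delta_k$ and
\begin{equation}\label{approxmax}
m_{k,j}\eqdef\bDT_{f,j}(x_k,d_{k,j})\ge
\varsigma\max_{\|d\|\le\delta_k}\bDT_{f,j}(x_k,d).
\end{equation}
(b) Tighten at order $j$ and return to (a), unless
\begin{equation}\label{test1}
E_j(\delta_k)\le\omega\max[m_{k,j},\tau_{k,j}].
\end{equation}
(c) Go to Step 2 with the current $j$ if
\begin{equation}\label{noterm}
m_{k,j}>\frac{\sigma\epsilon_j}{1+\omega}\,\frac{\delta_k^j}{j!}.
\end{equation}
If no $j$ leads to Step 2, stop with $x_\epsilon=x_k$ and
$\delta_\epsilon=\delta_k$.

\item[Step 2: Step computation.]
If $\Delta_k\le\vartheta$, take $s_k=d_{k,j}$. Otherwise:

(a) Find $s_k$ with $\|s_k\|\le\Delta_k$ and
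$\bDT_{f,j}(x_k,s_k)\ge\bDT_{f,j}(x_k,d_{k,j})$.

(b) Tighten at order $j$ and return to (a), unless
\begin{equation}\label{test2}
\bDT_{f,j}(x_k,s_k)>0\quad\mbox{and}\quad
E_j(\|s_k\|)\le\omega\bDT_{f,j}(x_k,s_k).
\end{equation}

\item[Step 3: Acceptance.]
Let $p_k=\bDT_{f,j}(x_k,s_k)$. Obtain values $\barf(x_k)$ and
$\barf(x_k+s_k)$, each within $\omega p_k$ of the true one, and let
$\rho_k=[\barf(x_k)-\barf(x_k+s_k)]/p_k$. If $\rho_k\ge\eta_1$, the iteration
is \emph{successful} and $x_{k+1}=x_k+s_k$. If not, $x_{k+1}=x_k$.

\item[Step 4: Radius update.] Choose
\[
\Delta_{k+1}\in\left\{\begin{array}{ll}
{}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\mbox{if }\rho_k<\eta_1,\\
{}[\gamma_2\Delta_k,\Delta_k]&\mbox{if }\eta_1\le\rho_k<\eta_2,\\
{}[\Delta_k,\min(\Delta_{\max},\gamma_3\Delta_k)]&\mbox{if }\rho_k\ge\eta_2.
\end{array}\right.
\]
If $\rho_k<\eta_1$ and $\Delta_{k+1}\ge\vartheta$, iteration $k+1$ inherits
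$j$, $\delta_k=\vartheta$, $d_{k,j}$ and $\tau_{k,j}$, and starts at Step~2.
Otherwise it starts at Step~1.
\end{description}
}
\end{figure}

We do not assume that the loops in Steps~1 and~2 are finite. This will follow
from the final count.

\subsection{The outcome of the termination test}

Our first lemma says that Step~1 either certifies the iterate or provides a
decrement that later re-evaluations cannot reduce by more than half.

\inbox{\begin{lemma}\label{step1}\rm
(i) If the algorithm stops at iteration $k$, then
\begin{equation}\label{output}
\phi_{f,j}^{\delta_k}(x_k)\le\frac{\sigma}{\varsigma}\,
\epsilon_j\frac{\delta_k^j}{j!}\quad\mbox{for all } j\in\ii{q}.
\end{equation}
(ii) When it passes from Step~1 to Step~2, we have $m_{k,j}>\tau_{k,j}$ and
$E_j(\delta_k)\le\omega m_{k,j}$.

\smallskip
(iii) Every $s_k$ produced in Step~2, whether or not it is retained, satisfies
$\bDT_{f,j}(x_k,s_k)>\frac12\tau_{k,j}$.
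\end{lemma}}

\begin{proof}
Since $\varsigma\le\sigma$ and $\omega<\frac14$, the right-hand side of
\eqref{noterm} exceeds $\tau_{k,j}$. With \eqref{test1}, this gives (ii). It
also gives (i), because \eqref{err}, \eqref{approxmax}, \eqref{test1} and the
failure of \eqref{noterm} imply that
\[
\phi_{f,j}^{\delta_k}(x_k)
\le\frac{m_{k,j}}{\varsigma}+E_j(\delta_k)
\le\frac{1+\omega}{\varsigma}\max[m_{k,j},\tau_{k,j}]
\le\frac{\sigma}{\varsigma}\,\epsilon_j\frac{\delta_k^j}{j!}.
\]
For (iii), let $m$ be the decrement with which Step~1 was last left. Since
then $x_k$, $j$, $\delta_k$, $d_{k,j}$ and $\tau_{k,j}$ have kept their values,
and $E_j(\delta_k)$ has not increased. By (ii) and \eqref{err}, both $m$ and
the current $\bDT_{f,j}(x_k,d_{k,j})$ lie within $\omega m$ of
$\DT_{f,j}(x_k,d_{k,j})$. Thus
$\bDT_{f,j}(x_k,s_k)\ge\bDT_{f,j}(x_k,d_{k,j})\ge(1-2\omega)m>\frac12\tau_{k,j}$.
\end{proof}

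\noindent
In particular $p_k>0$, and Step~3 is well defined.

\subsection{Evaluation complexity}

The assumptions are those of \cite{CGT20}.

\begin{description}
\item[AS.1] The function $f$ is $q$ times continuously differentiable, and there
is an $L_f\ge1$ with $\|\nabla_x^jf(x)-\nabla_x^jf(y)\|\le L_f\|x-y\|$ for all
$x,y\in\mathbb{R}^n$ and $j\in\ii{q}$.
\item[AS.2] The function $f$ is bounded below on $\mathbb{R}^n$ by a constant
$\flow$.
\end{description}

\noindent
Under AS.1, Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
|f(x)-f(x+s)-\DT_{f,j}(x,s)|
\le\int_0^1\frac{(1-t)^{j-1}}{(j-1)!}\,L_f\,t\,\|s\|^{j+1}\,dt
=\frac{L_f\|s\|^{j+1}}{(j+1)!}.
\end{equation}
This keeps the radius away from zero.

\inbox{\begin{lemma}\label{radius}\rm
Under AS.1, every iteration $k$ that is started satisfies
\[
\Delta_k\ge\delta_k\ge\kappa_\Delta\emin,
\quad\mbox{where}\quad
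\kappa_\Delta\eqdef\min\Big[\Delta_0,\frac{\gamma_1\omega\varsigma}{L_f}\Big]<1.
\]
\end{lemma}}

\begin{proof}
Consider a completed iteration with $\Delta_k\le\omega\varsigma\emin/L_f$. Then
$\Delta_k<\vartheta$, so the iteration started at Step~1, and
$\delta_k=\Delta_k$, $s_k=d_{k,j}$ and $p_k=m_{k,j}$. The numerator of $\rho_k$
differs from $p_k$ by four errors, each at most $\omega p_k$. Two are the
errors in the values of $f$. The third is the error in the decrement, which is
bounded by \eqref{err} and Lemma~\ref{step1}(ii). The fourth is the remainder
\eqref{taylor}, which is at most
\[
\frac{L_f\delta_k^{j+1}}{(j+1)!}
\le\frac{\omega\varsigma\emin}{j+1}\,\frac{\delta_k^j}{j!}
\le\omega\tau_{k,j}<\omega p_k.
\]
Hence $\rho_k\ge1-4\omega>\eta_2$ and $\Delta_{k+1}\ge\Delta_k$. As
$\Delta_{k+1}\ge\gamma_1\Delta_k$ at all other iterations, induction gives
$\Delta_k\ge\min[\Delta_0,\gamma_1\omega\varsigma\emin/L_f]\ge\kappa_\Delta\emin$
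for every $k$. The bound on $\delta_k$ follows because $\vartheta\ge\emin$.
\end{proof}

\noindent
It remains to count.

\inbox{\begin{theorem}\label{main}\rm
Under AS.1 and AS.2, there are positive constants
$\kappa^{\rm A},\ldots,\kappa^{\rm F}$, depending only on $q$, $L_f$ and the
constants of Step~0, with the following property. For every $x_0$, every
$\epsilon\in(0,1]^q$ and every $\vartheta\in[\emin,1]$, the \TR\ algorithm
stops after at most
\begin{equation}\label{fcount}
\kappa^{\rm A}\,\frac{f(x_0)-\flow}{\emin^{q+1}}
+\kappa^{\rm B}|\log\emin|+\kappa^{\rm C}
\end{equation}
inexact evaluations of $f$ and at most
\begin{equation}\label{dcount}
\kappa^{\rm D}\,\frac{f(x_0)-\flow}{\emin^{q+1}}
+\kappa^{\rm E}|\log\emin|+\kappa^{\rm F}
\end{equation}
inexact evaluations of $\{\nabla_x^jf\}_{j=1}^q$. Its output $x_\epsilon$ and
$\delta_\epsilon\in(0,1]$ satisfies \eqref{output}, which is \eqref{goal} when
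$\sigma=\varsigma$.
\end{theorem}}

\begin{proof}
By Lemma~\ref{radius} and $\delta_k\le1$, we always have
\begin{equation}\label{mu}
\tfrac12\tau_{k,j}\ge\mu\eqdef\kappa_\mu\emin^{q+1},
\quad\mbox{where}\quad
\kappa_\mu\eqdef\frac{\varsigma\kappa_\Delta^q}{4\,q!}.
\end{equation}
By Lemma~\ref{step1}(iii), every step produced in Step~2 therefore has
$\bDT_{f,j}(x_k,s_k)>\mu$. Interrupt the run at any moment. Let $S$ and $U$ be
the numbers of successful and unsuccessful iterations completed so far, and
$R_j$ the number of tightenings at order $j$.

A successful iteration gives
$f(x_k)-f(x_{k+1})\ge(\eta_1-2\omega)p_k\ge(\eta_1-2\omega)\mu$, and an
unsuccessful one does not move the iterate. Hence
\begin{equation}\label{S}
(\eta_1-2\omega)\,\mu\,S\le f(x_0)-\flow.
\end{equation}
Lemma~\ref{radius} and Step~4 give
\begin{equation}\label{U}
\kappa_\Delta\emin\le\Delta_{S+U}\le\Delta_0\,\gamma_3^S\,\gamma_2^U.
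\end{equation}
Each of the tests \eqref{test1} and \eqref{test2} compares $E_j(r)$, for some
$r\le\Delta_{\max}$, with a number larger than $\omega\mu$, and the positivity
required in \eqref{test2} always holds. A tightening at order $j$ can thus
occur only while $E_j(\Delta_{\max})>\omega\mu$. If $R_j\ge1$, we apply this to
the latest one and obtain
\begin{equation}\label{R}
\omega\mu<\gamma_\zeta^{R_j-1}\kappa_0,
\quad\mbox{where}\quad
\kappa_0\eqdef\kappa_\zeta\sum_{i=1}^q\frac{\Delta_{\max}^i}{i!}.
\end{equation}

Let $\kappa^{\rm D}=1/[(\eta_1-2\omega)\kappa_\mu]$. Solving
\eqref{S}--\eqref{R} for the counters yields
\begin{gather*}
S\le\kappa^{\rm D}\,\frac{f(x_0)-\flow}{\emin^{q+1}},\qquad
U\le\frac{S\log\gamma_3+|\log\emin|+\log(\Delta_0/\kappa_\Delta)}{|\log\gamma_2|},\\
R_j\le1+\frac{(q+1)|\log\emin|+|\log(\kappa_0/(\omega\kappa_\mu))|}{|\log\gamma_\zeta|}.
\end{gather*}
These bounds do not depend on the moment of interruption. An endless run would
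contain infinitely many iterations or tightenings, so the algorithm stops, and
Lemma~\ref{step1}(i) applies. By then $f$ has been evaluated at most $2(S+U)$
times, and each derivative at most $1+S+\sum_jR_j$ times.\footnote{If
derivatives are also refreshed on every visit to Step~1, add $U$ to this count.
The bound keeps the form \eqref{dcount}.} This gives \eqref{fcount} and
\eqref{dcount} with
\begin{gather*}
\kappa^{\rm A}=2\kappa^{\rm D}\Big(1+\frac{\log\gamma_3}{|\log\gamma_2|}\Big),\qquad
\kappa^{\rm B}=\frac{2}{|\log\gamma_2|},\qquad
\kappa^{\rm C}=1+\kappa^{\rm B}\log\frac{\Delta_0}{\kappa_\Delta},\\
\kappa^{\rm E}=\frac{q(q+1)}{|\log\gamma_\zeta|},\qquad
\kappa^{\rm F}=1+q+\frac{q}{|\log\gamma_\zeta|}
\Big|\log\frac{\kappa_0}{\omega\kappa_\mu}\Big|.
\end{gather*}
\end{proof}

\section{Discussion of the proof}\label{discussion}

Several ingredients above are known. The counts \eqref{S} and \eqref{U} are
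standard \cite{GST08,CGT20}, and the idea that geometrically decreasing
tolerances cost only a logarithmic term is found in \cite{BGMT19,CGT20}.
Lemma~\ref{step1}(iii) condenses the comparison of two inexact decrements made
in \cite[(3.18)--(3.20)]{CGT20}. The estimate in Lemma~\ref{step1}(i), in the
case of relative accuracy, and the comparison of the radius with a fixed
multiple of $\emin$ have counterparts in \cite[Lemmas~2.2 and~3.2]{BGMT22}.

The simplification comes from removing four parts of the original argument.
\begin{enumerate}
\item \emph{The case analysis of {\sf VERIFY}.} The maximum in \eqref{test1}
replaces the separate guarantees for relative and absolute accuracy
\cite[Lemmas~2.1 and~2.2]{CGT20}. No lower bound on $\phi_{f,j}^\delta$ is
needed.
\item \emph{The accuracy of long steps.} Lemma~3.2 of \cite{CGT20} excludes the
answer {\tt absolute} in Step~2 and proves that the decrement at $s_k$ is
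relatively accurate. We use relative accuracy only within the radius
$\delta_k$, where Step~1 has already supplied it. Our proof never uses the fact
that \eqref{test2} has been passed, so Theorem~\ref{main} also holds with
Step~2(b) deleted.
\item \emph{The separate treatment of the two loops.} In \cite{CGT20}, each loop
has its own termination proof and its own threshold on the tolerances, and the
thresholds are then combined. Here \eqref{R} bounds both loops over the whole
run, using the number $\mu$ already needed for \eqref{S}.
\item \emph{The scaled optimality measure.} This quantity, its running minimum
and its bound in terms of the derivatives at $x_0$
\cite[Lemmas~3.4--3.7]{CGT20} do not appear.
\end{enumerate}

The last change also strengthens the result. The constant that plays the role
of $\kappa_\Delta$ in \cite[Lemma~3.6]{CGT20} is smaller than $\vartheta$, and
so depends on $\epsilon$ for the admissible choice $\vartheta=\emin$. Ours is
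uniform in $\vartheta$ and $x_0$. On the other hand, our $\kappa^{\rm E}$ is
$q+1$ times the value given in the proof in \cite{CGT20}. A factor $q$ arises
because a tightening at order $j$ leaves $\zeta_{j+1},\ldots,\zeta_q$
unchanged, whereas the count there treats all tolerances as decreasing
together. The remaining factor $(q+1)/q$ is the price of the common threshold
$\omega\mu$.

Finally, the factor $\sigma/\varsigma$ in \eqref{output} cannot simply be
omitted. Take $n=q=1$, $\sigma=1$, $\varsigma=\frac12$,
$f(x)=-\frac32\epsilon_1\sin x$ and $x_0=0$, with the derivative returned
exactly and $\zeta_1$ small enough for \eqref{test1} to hold. The displacement
$d_{0,1}=\frac12\delta_0$ satisfies \eqref{approxmax}, and
$m_{0,1}=\frac34\epsilon_1\delta_0<\epsilon_1\delta_0/(1+\omega)$. The algorithm
stops, although $\phi_{f,1}^{\delta_0}(x_0)=\frac32\epsilon_1\delta_0$. Theorem~3.8 of
\cite{CGT20} must therefore be read with the factor $\varsigma$ in the
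termination test, as it is in \cite{BGMT23}. So read, it is the case
$\sigma=\varsigma$ of Theorem~\ref{main}. For the test as printed, our
evaluation bounds hold unchanged, and \eqref{goal} is obtained by running the
algorithm with $\varsigma\epsilon$ in place of $\epsilon$.

\section{Conclusions}

The $\mathcal{O}(\emin^{-(q+1)})$ evaluation bound for the \TR\ algorithm
follows from the error estimate \eqref{err}, Taylor's formula and the three
inequalities \eqref{S}--\eqref{R}. Beyond the usual trust-region argument,
controlling the accuracy of the derivatives requires only Lemma~\ref{step1} and
the inequality \eqref{R}.

\end{document}
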